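# One rescaling gives every linear threshold function a low-weight approximator

Claude

*Autonomous unpublished manuscript*

## Abstract

*Servedio showed that every linear threshold function on $n$ Boolean variables agrees, on all but an $\epsilon$ fraction of inputs, with one whose weights are integers with sum of squares $n\cdot 2^{\tilde O(1/\epsilon^2)}$. We give a self-contained proof of about one page. It uses one construction for all threshold functions, and needs only the inequalities of Bessel and Chebyshev and Cramer's rule.*

*An appendix, on which this proof does not depend, shows that the same construction achieves $n\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}$. This dependence on $\epsilon$ is optimal up to the constant in the exponent.*

## 1. Introduction

A *linear threshold function* (LTF) is a function of the form $f(x)=\mathrm{sgn}(w_0+w_1x_1+\cdots+w_nx_n)$ on $\{-1,1\}^n$. Its weights can always be taken to be integers of magnitude $2^{O(n\log n)}$ [9], and some LTFs need magnitude $2^{\Omega(n\log n)}$ [8].

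Much smaller weights suffice if a few errors are allowed. Call $g$ an *$\epsilon$-approximator* for $f$ if $\Pr[g(x)\ne f(x)]\le\epsilon$ for uniform $x$. Servedio [12] constructed approximators with weights $\sqrt n\cdot2^{\tilde O(1/\epsilon^2)}$. His proof sorts the weights and distinguishes three cases, according to what is now called the critical index.

Diakonikolas and Servedio [4, Section 3.2] found a shorter argument, but it gives weights $n\cdot2^{\tilde O(1/\epsilon^2)}$ and so loses a factor of $\sqrt n$. They also proved the incomparable bound $n^{3/2}\cdot2^{\tilde O(1/\epsilon^{2/3})}$. The best previous bound we know is $\sqrt n\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$, due to De, Diakonikolas, Feldman and Servedio [2]. Its proof is considerably longer and again uses the critical index.

**Question:** Is there a short, direct proof of Servedio's theorem that loses nothing in the bound?

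### 1.1. Our results: a short proof and a sharp bound.

Section 3 gives such a proof. The following is Theorem 1 of [12], with the logarithmic factor made explicit and the threshold bounded as well.

**Theorem 1** *For $0<\epsilon\le1/2$, every LTF on $\{-1,1\}^n$ has an $\epsilon$-approximator $\mathrm{sgn}(u_0+u_1x_1+\cdots+u_nx_n)$ in which the $u_i$ are integers and*
$$\sum_{i=0}^n u_i^2\le n\cdot2^{O(\log(1/\epsilon)/\epsilon^2)}.$$

(For $\epsilon>1/2$ a constant function will do.)

The idea is to take a quantile of $|w\cdot x|$ as the unit of length. Few inputs then lie *below* the unit, so small perturbations of the linear form are harmless. Enough inputs lie *at or below* it that a single inequality bounds both the number of large weights and the norm of the remaining ones.

Estimating one determinant more carefully gives a stronger result, proved in Appendix A.

**Theorem 2** *For $0<\epsilon\le1/4$, the approximator constructed in Section 3 satisfies $\sum_{i=0}^n u_i^2\le n\cdot(1/\epsilon)^{O(\log\log(1/\epsilon))}$.*

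Håstad's function on about $\log(1/\epsilon)$ variables requires weights $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ for $\epsilon$-approximation [12, Section 7]. Theorem 2 therefore determines the dependence on $\epsilon$, which was left open in [12].

## 2. Preliminaries

We write $\|a\|$ for the Euclidean norm and $\|a\|_\infty$ for $\max_i|a_i|$. For $R>0$, let
$$[s]_R=\max(-R,\min(s,R))$$
be the number $s$ *clipped* to $[-R,R]$.

For uniform $x\in\{-1,1\}^N$ the coordinates $x_i$ are orthonormal. Hence for every real function $F$, vector $a$ and $r>0$,
$$\sum_i\mathbf E[x_iF(x)]^2\le\mathbf E[F(x)^2]\quad\text{(Bessel)},\qquad \Pr[|a\cdot x|\ge r]\le\frac{\|a\|^2}{r^2}\quad\text{(Chebyshev)}.$$

Consider a finite feasible system of linear equations and weak inequalities whose coefficient vectors span $\mathbf R^k$. It has a *vertex*, meaning a solution at which $k$ linearly independent constraints are tight. (While the tight constraints fail to span, move orthogonally to them until another becomes tight. This raises their rank.)

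## 3. Proof of Theorem 1

Perturb $w_0$, without changing $f$, so that the affine form defining $f$ never vanishes on the cube. Put $N=n+1$ and regard $w_0$ as the weight of one more uniform sign $x_0$. It suffices to find a short $u\in\mathbf Z^N$ with
$$\Pr[(u\cdot x)(w\cdot x)>0]\ge1-\epsilon.$$
Indeed, this event is invariant under $x\mapsto-x$, so it has the same probability given $x_0=1$.

Let $\delta=\epsilon/3$. Divide $w$ by the $\lceil\delta2^N\rceil$-th smallest of the $2^N$ positive numbers $|w\cdot x|$, so that
$$\Pr[|w\cdot x|<1]\le\delta\le\Pr[|w\cdot x|\le1].\tag{1}$$

**Lemma 1** *If $\Pr[|w\cdot x|\le1]\ge\delta$, then $\sum_i\min(w_i^2,1)\le9/\delta^2$.*

**Proof:** By symmetry we may assume that all $w_i\ge0$. Let $F(x)=[w\cdot x]_3$, and let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Since $F$ is nondecreasing in $x_i$,
$$\mathbf E[x_iF(x)]=\tfrac12\,\mathbf E\,|F(x)-F(x^{\oplus i})|.$$
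The flip moves $w\cdot x$ by $2w_i$. If $|w\cdot x|\le1$, then $w\cdot x$ is at distance at least 2 from $\pm3$, so the flip moves $F$ by at least $\min(2w_i,2)$. Thus $\mathbf E[x_iF]\ge\delta\min(w_i,1)$. Bessel's inequality and $F^2\le9$ finish the proof. ■

The next lemma will shrink the large weights.

**Lemma 2** *For every $h\in\mathbf R^k$ and $R>0$ there is $h'\in\mathbf R^k$ with $\|h'\|_\infty\le k!\,R$ such that $[h'\cdot y]_R=[h\cdot y]_R$ for all $y\in\{-1,1\}^k$.*

**Proof:** Each $y$ imposes one linear constraint on $h'$. According to the value of $h\cdot y$, it is $h'\cdot y\ge R$, or $h'\cdot y\le-R$, or $h'\cdot y=h\cdot y\in(-R,R)$. The vector $h$ satisfies this system and the vectors $y$ span $\mathbf R^k$, so we may take $h'$ to be a vertex. Then $Mh'=b$ for a nonsingular $k\times k$ matrix $M$ of signs and a vector $b$ with $\|b\|_\infty\le R$. Since $|\det M|\ge1$, Cramer's rule gives $|h_i'|\le k!\,R$. ■

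We now construct $u$.

**Split.** Write $w=h+t$, where the head $h$ keeps the $k$ coordinates with $|w_i|>1$ and the tail $t$ keeps the others. By (1) and Lemma 1,
$$k+\|t\|^2\le9/\delta^2.\tag{2}$$

**Shrink.** Apply Lemma 2 to the $k$ head coordinates with $R=1+3/\delta^2$, and put $v=h'+t$. (If $k=0$, take $h'=0$.)

**Round.** Let $\lambda=\sqrt{N/\delta}$, and obtain $u\in\mathbf Z^N$ by rounding each coordinate of $\lambda v$ toward zero. Then $u=\lambda v+e$ with $\|e\|^2\le N$.

By (1), (2) and Chebyshev's inequality, the conditions
$$|w\cdot x|\ge1,\qquad|t\cdot x|<R-1,\qquad|e\cdot x|<\lambda\tag{3}$$
fail with probability at most $\delta$, $\delta^2$ and $\delta$ respectively. So all three hold with probability at least $1-\epsilon$.

Fix an $x$ satisfying (3). If $|h\cdot x|<R$, then $v\cdot x=w\cdot x$. Otherwise $h\cdot x$ and $h'\cdot x$ have the same sign and magnitude at least $R$, and adding $t\cdot x$ moves each by less than $R-1$. Either way, $v\cdot x$ has the sign of $w\cdot x$ and magnitude at least 1. Since $|e\cdot x|<\lambda$, the number $u\cdot x=\lambda\,v\cdot x+e\cdot x$ is nonzero and has that sign too.

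Finally, (2) gives
$$\|u\|^2\le\lambda^2\|v\|^2\le\frac N\delta\left(k\|h'\|_\infty^2+\|t\|^2\right)\le\frac{9N}{\delta^3}\max(1,\|h'\|_\infty)^2.\tag{4}$$
As $\|h'\|_\infty\le k!\,R$ and $k\le81/\epsilon^2$, this is at most $n\cdot2^{O(\log(1/\epsilon)/\epsilon^2)}$. Theorem 1 is proved. ■

### 3.1. Discussion and comparison with earlier proofs.

Several ingredients are borrowed. The split into head and tail, the discarding of inputs with a large tail sum, and rounding at scale $1/\sqrt n$ all come from [12]. Lemma 2 is a variant of the vertex argument of [9, 8], and does the job of Claim 9 of [12]. Approximators with a large margin appear in [11], and the plan of finding one and then rounding it is explicit in [4].

The statement of Lemma 1 is, up to its constant, a special case of the Kolmogorov–Rogozin inequality in Esseen's form [5]. Our proof of it combines the clipped test function of Stein's method [1, Chapter 3] with the usual bound on the influences of a monotone function. Clipped linear forms also occur in [2], for a different purpose.

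The simplification comes from using Lemma 1 at the scale (1). Earlier proofs choose a scale by inspecting the sorted weights, and must then establish anti-concentration at that scale.

- The proof in [12] treats regular weights with a quoted anti-concentration theorem. It treats decaying weights by a block-by-block analysis followed by truncation, and the remaining case by a two-stage approximation.
- The short proof in [4] needs a representation whose $k$-th largest weight is bounded below, together with Erdős's Littlewood–Offord theorem. It does not recover Theorem 1.
- The proof in [2] combines a robust version of Chow's theorem with a boosting-type algorithm. The former rests on the critical index, the Berry–Esseen theorem and an extension of Goldberg's geometric argument [6].

Here anti-concentration holds by definition, and the structural analysis of the weights reduces to (2). The bound on $\|t\|^2$ in (2) keeps (4) linear in $n$.

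## 4. Conclusion

The vector $v$ may be useful in its own right. It classifies a $1-\epsilon$ fraction of inputs correctly with margin 1, and Appendix A shows that $\|v\|\le(1/\epsilon)^{O(\log\log(1/\epsilon))}$. Recent work on robust learning [3] uses such a vector with the norm bound $\exp(O(\log^3(1/\epsilon)))$ derived from [2].

Theorem 2 is optimal in $n$ and in $\epsilon$ separately, by the lower bounds in [12]. We have not determined the best bound as a joint function of the two parameters.

## A. Proof of Theorem 2

Lemma 2 used only that the points $y$ with $|h'\cdot y|\le R$ span $\mathbf R^k$. These points are also numerous, and the following lemma exploits this. It is close in spirit to Goldberg's theorem [6] on hyperplanes that pass near many points of the cube.

**Lemma 3** *Let $a\in\mathbf R^k$ and let $\ell\ge2$ be an integer. Suppose that $S=\{y\in\{-1,1\}^k:|a\cdot y|\le1\}$ spans $\mathbf R^k$ and $|S|\ge2^{k-\ell}$. Then $\|a\|_\infty\le k\cdot\ell^{O(\ell)}$.*

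To deduce Theorem 2, note that in Section 3 the conditions $|w\cdot x|\le1$ and $|t\cdot x|<R-1$ hold together with probability at least $\delta-\delta^2\ge\delta/2$. They imply $|h\cdot x|<R$, and hence $|h'\cdot x|<R$. Moreover, the rows of the matrix $M$ in Lemma 2 are $k$ independent points with $|h'\cdot y|\le R$. So if $k\geq1$, Lemma 3 applies to $a=h'/R$ with $\ell=\lceil\log_2(2/\delta)\rceil$ and gives
$$\|h'\|_\infty\le Rk\,\ell^{O(\ell)}\le(1/\epsilon)^{O(\log\log(1/\epsilon))}.$$
Theorem 2 now follows from (4).

The proof of Lemma 3 uses a greedy selection in the style of Tao and Vu [13]. It also needs the following claim, proved in Section A.1.

**Claim 4** *Under the hypotheses of Lemma 3 there is a function $\rho:\mathbf R\to[0,\infty)$ such that*

*(i) $\rho(0)=0$ and $\rho(s+s')\le\rho(s)+\rho(s')$;*

*(ii) $\sum_j\rho(a_j)^2\le2\ell$;*

*(iii) if the elements of $P\subset\mathbf R$ are pairwise more than 1 apart and $\rho\le1/2$ on $P$, then $|P|\le4^{\ell+2}$.*

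**Proof of Lemma 3:** Order the coordinates so that $\rho(a_1)\ge\cdots\ge\rho(a_k)$. By (ii), $\rho(a_j)\le\sqrt{2\ell/j}$.

*Finding relations.* Start with $m_1=\cdots=m_k=0$. For $j=k,k-1,\dots,1$ in turn, raise $m_j$ to the largest integer not exceeding $j$ that preserves the property
$$|c\cdot a|>1\quad\text{for every nonzero }c\in\mathbf Z^k\text{ with all }|c_i|\le m_i.\tag{5}$$
If $m_j<j$, then one more increase would have violated (5). So there is $z^j\in\mathbf Z^k$ with
$$|z^j\cdot a|\le1,\qquad z^j_i=0\ \ (i<j),\qquad z^j_j=m_j+1,\qquad|z^j_i|\le m_i\ \ (i>j).\tag{6}$$
Let $J=\{j:m_j\ge1\}$, $d=|J|$ and $Q=\prod_{j\in J}m_j$.

*Bounding $d$ and $Q$.* Distinct $y,y'\in S$ cannot agree outside $J$, since $c=(y-y')/2$ would violate (5). Hence $|S|\le2^{k-d}$, so $d\le\ell$.

Consider the sums $\sum_{j\in J}c_ja_j$ with integers $0\le c_j\le\sqrt{m_j}/(2\ell^2)$. By (5) they are pairwise more than 1 apart, and there are at least $\sqrt Q/(2\ell^2)^d$ of them. By (i) and $m_j\le j$, the value of $\rho$ on each is at most $d\sqrt{2\ell}/(2\ell^2)\le1/2$. So (iii) gives $Q\le\ell^{O(\ell)}$.

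*Reducing to $d$ unknowns.* For $i\notin J$, the vector $z^i$ is the $i$-th unit vector plus a vector supported on $\{j\in J:j>i\}$. Therefore
$$y\mapsto\tilde y=y-\sum_{i\notin J}y_iz^i$$
is a linear projection onto $\mathbf R^J$. The integer vectors $\tilde y$ with $y\in S$ thus span $\mathbf R^J$. By (6) they satisfy
$$|\tilde y\cdot a|\le k+1,\qquad|\tilde y_j|\le1+(j-1)m_j\le jm_j\quad(j\in J).$$

Let $J'=\{j\in J:m_j<j\}$. The vectors $z^j$ with $j\in J'$ lie in $\mathbf R^J$, and they are independent because their first nonzero positions differ. Extend them to a basis of $\mathbf R^J$ using vectors $\tilde y$ with $y\in S$. Let $A$ be the $d\times d$ integer matrix with this basis as its rows, and let $b=A\,(a_j)_{j\in J}$.

*Applying Cramer's rule.* For $r\in J$ we have $|a_r|\le|\det A_r|$, where $A_r$ is $A$ with column $r$ replaced by $b$. In $A_r$, multiply the row that came from $z^j$ by $j$, for each $j\in J'$. Then divide column $r$ by $k$, and each other column $i$ by $im_i$.

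All entries now have magnitude at most 2. For the rows $\tilde y$ this follows from the bounds just displayed. For the rows $z^j$ it follows from (6), since $j\le k$, and since $z^j_i\ne0$ implies $j\le i$ and $|z^j_i|\le2m_i$. Undoing the scaling, and using $i=m_i$ for $i\in J\setminus J'$, we get
$$|a_r|\le2^dd!\,k\,\frac{\prod_{i\in J}im_i}{\prod_{j\in J'}j}\le2^dd!\,k\,Q^2\le k\cdot\ell^{O(\ell)}.$$
For $i\notin J$, (6) then gives $|a_i|\le1+Q\sum_{r\in J}|a_r|\le k\cdot\ell^{O(\ell)}$. This last step also covers $J=\emptyset$. ■

### A.1. Proof of Claim 4.

We use a form of Halász's Fourier method [7]; see also [10]. The function $\Delta(s)=\max(0,1-|s|/4)$ is the characteristic function of a random variable $\xi$ with the Fejér density $(1-\cos4\xi)/(4\pi\xi^2)$.

Let $Z=a\cdot y-a\cdot y'$ for independent uniform $y,y'\in\{-1,1\}^k$. The characteristic function of $Z$ is $G(\xi)=\prod_j\cos^2(\xi a_j)$, so exchanging expectations gives
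$$\mathbf E_Z[\Delta(Z+2s)]=\mathbf E_\xi[G(\xi)\cos(2\xi s)].\tag{7}$$
If $y,y'\in S$, then $\Delta(Z)\ge1/2$. Taking $s=0$, we see that $q=\mathbf E[G(\xi)]$ is at least $4^{-\ell}/2$. Define
$$\rho(s)=\left(\mathbf E[G(\xi)\sin^2(\xi s)]/q\right)^{1/2}.$$

Property (i) follows from $|\sin(\alpha+\beta)|\le|\sin\alpha|+|\sin\beta|$ and the triangle inequality in $L^2$.

For (ii), note that $G(\xi)\le\exp(-\sum_j\sin^2(\xi a_j))$. Jensen's inequality for the concave function $p\ln(1/p)$, taken to be 0 at $p=0$, gives
$$\sum_j\rho(a_j)^2\le\frac{\mathbf E[G\ln(1/G)]}{q}\le\ln\frac1q\le(2\ell+1)\ln2\le2\ell.$$

For (iii), each $s\in P$ satisfies $\mathbf E[\Delta(Z+2s)]=q(1-2\rho(s)^2)\ge q/2$ by (7). For any value of $Z$, the points $Z+2s$ with $s\in P$ are pairwise more than 2 apart, so at most four lie in $(-4,4)$. Hence $\sum_{s\in P}\Delta(Z+2s)\le4$. Taking expectations gives $|P|\le8/q\le4^{\ell+2}$. ■
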